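\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Policy Gradient Methods for the Cost-Constrained LQR: Linear Convergence and Exact Rates Without Slater's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear quadratic regulator (LQR) with several cost constraints is a benchmark for safe reinforcement learning in continuous spaces. Under Slater's condition, Zhao and You bounded the average dual gap of a policy gradient primal-dual method by $\cO(1/\sqrt{k}+\sqrt{\epsilon})$, where $\epsilon$ is the error of the inner loop. This paper determines the last-iterate rate of the method on every feasible instance. We attach to each instance an integer $d$, which is at most the number of inputs and at most the number of constraints. Slater's condition implies $d=0$. If $d=0$, the gain and the multiplier converge linearly, with no bias and with one gradient step per multiplier update. If $d\geq1$, the dual gap and the distance to the optimal gain are both of exact order $k^{-1/(2^{d+1}-1)}$. Under Slater's condition we also reduce the effect of a persistent inner error to $\cO(\epsilon^2)$. Examples show that this order is optimal and that every value of $d$ occurs.
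\end{abstract}

\section{Introduction}
A controller obtained by reinforcement learning (RL) often has to respect budgets on energy, risk or tracking error. Such tasks are modeled by constrained Markov decision processes (CMDPs)~\cite{altman}. They are commonly solved by policy gradient (PG) primal-dual methods, which descend the Lagrangian in the policy and ascend it in the multiplier.

Since only the final policy is deployed, recent work concentrates on the last iterate. For finite CMDPs, linear rates are known for an optimistic method~\cite{ding} and for a cutting-plane dual method~\cite{gladin}, and sublinear rates for regularized single-loop methods~\cite{ding,lu}. These analyses use bounded costs and need not maintain closed-loop stability. For smooth problems with hidden convexity on a bounded domain, a bundle-level method has complexity $\widetilde{\cO}(1/\varepsilon)$, and needs no constraint qualification if the optimal value is known~\cite{fatkhullin}. For strongly convex programs, exact dual ascent converges linearly when the constraints are linear~\cite{necoara} or when quadratic growth of the dual function is assumed~\cite{yu}.

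The standard test case in continuous control is the linear quadratic regulator (LQR)~\cite{fazel,bu}. PG primal-dual methods were studied for one risk constraint in~\cite{zyb}, and the sensitivity of the multi-objective LQR to its weights in~\cite{jadbabaie}. The closest work is that of Zhao and You~\cite{zy}, who treat $N$ cost constraints under Slater's condition. They prove strong duality and bound the average dual gap after $k$ iterations by $\cO(1/\sqrt{k}+\sqrt{\epsilon})$ \cite[Theorem 2]{zy}. Each iteration minimizes the Lagrangian to accuracy $\epsilon$ and projects the multiplier onto a compact set. To our knowledge this is the best guarantee for the method on this problem. It leaves open the true rate, the need for an inner loop, and the behavior when the budgets have no slack.

In this paper, we answer these questions assuming only feasibility. We define a degeneracy degree $d\leq\min\{m,N\}$, where $m$ is the number of inputs, and prove the following.
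\begin{itemize}
\item If $d=0$, in particular under Slater's condition, the last iterate converges linearly from every stabilizing gain. One PG step per multiplier update suffices. We need no projection onto a compact set, no linear independence of the constraint gradients, and no strict complementarity.
\item If $d\geq1$, the multiplier diverges but the gain still converges. The dual gap and the error of the gain are $\Theta(k^{-1/(2^{d+1}-1)})$ on every such instance and from every initial point. Hence the only possible rates are linear, $k^{-1/3}$, $k^{-1/7}$, $k^{-1/15}$, and so on.
\item In the inexact setting of~\cite{zy}, the dual gap of the last iterate is $\cO(\varrho^k+\epsilon^2)$ with $\varrho<1$, and the order $\epsilon^2$ is optimal.
\end{itemize}

Several tools are borrowed. The degree $d$ adapts facial reduction~\cite{borwein} and the singularity degree of convex quadratic and semidefinite systems~\cite{wang,sturm}, where error bounds with exponent $2^{-d}$ originate. Our version also takes the objective into account, and we prove a matching lower bound for each instance. The use of Hoffman's bound~\cite{hoffman} for non-unique multipliers follows the stability theory of degenerate programs~\cite{hager}. Our potential function is of the type used in~\cite{yang}, and the idea of proving that a residual is monotone comes from last-iterate analyses such as~\cite{cai}.

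Section II states the problem. Section III describes the method and proves a quantitative form of strong duality. Section IV gives the convergence rates, Section V gives examples, and Section VI concludes.

\textbf{Notations.} The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\smin(\cdot)$ and $\rho(\cdot)$ stand for the $2$-norm, Frobenius norm, least singular value and spectral radius. We write $\langle X,Y\rangle=\Tr(X^\top Y)$, and $[x]_+$ is the positive part of $x$. The positive constants $C$ and $a$ may change from line to line. They, and the constants in $\cO(\cdot)$ and $\Theta(\cdot)$, may depend on the instance, the initial point and the stepsizes, but not on $k$ or $\epsilon$.

\section{Problem formulation}
Let $(A,B)$ be controllable and consider
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t,\qquad \mathbb{E}[x_0x_0^\top]=I_n,
\end{equation}
with $x_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$. For $u_t=-Kx_t$ with $K\in\cS=\{K\mid\rho(A-BK)<1\}$, put
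$$
J_i(K)=\mathbb{E}\sum_{t=0}^\infty(x_t^\top Q_ix_t+u_t^\top R_iu_t),\qquad i=0,\dots,N.
$$
The cost-constrained LQR of~\cite{zy} is
\begin{equation}\label{prob}
J^*=\min_{K\in\cS}J_0(K)\quad\text{s.t.}\quad g_i(K):=J_i(K)-c_i\leq0,\quad i=1,\dots,N.
\end{equation}
We write $g=[g_1,\dots,g_N]^\top$ and measure the constraint violation by $v(K)=\|[g(K)]_+\|$. The following assumption is in force throughout.
\begin{assum}
$Q_0,R_0>0$, $Q_i,R_i\geq0$ for $i\geq1$, and \eqref{prob} is feasible.
\end{assum}

Slater's condition is the stronger requirement that $g(\widetilde K)<0$ for some $\widetilde K\in\cS$. It fails, for example, when a budget equals the least achievable value of its cost, as in lexicographic design.

We recall standard facts from~\cite{fazel,bu}. For $K\in\cS$ and $A_K=A-BK$, define
\begin{align*}
P_i(K)&=Q_i+K^\top R_iK+A_K^\top P_i(K)A_K,&\Sigma_K&=I_n+A_K\Sigma_KA_K^\top,\\
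H_i(K)&=R_i+B^\top P_i(K)B,&E_i(K)&=H_i(K)K-B^\top P_i(K)A.
\end{align*}
These maps are smooth on the open set $\cS$. They satisfy $J_i=\Tr P_i$, $\nabla J_i(K)=2E_i(K)\Sigma_K$, $\|\Sigma_K\|\leq J_0(K)/\smin(Q_0)$, and, for $K,K'\in\cS$,
\begin{equation}\label{diff}
J_i(K')-J_i(K)=\big\langle2E_i(K)+H_i(K)(K'-K),\,(K'-K)\Sigma_{K'}\big\rangle.
\end{equation}
The sublevel sets of $J_0$ are compact subsets of $\cS$, so \eqref{prob} has a minimizer. We fix one and call it $K^*$. Theorem~\ref{thm:dual} shows that it is unique.

\section{Policy gradient primal-dual methods for the cost-constrained LQR}
This section describes the iteration, defines the degeneracy degree, and uses it to prove strong duality.

\subsection{The policy gradient primal-dual method}
For $\lambda\in\mathbb{R}^N_+$, let
$$
\cL(K,\lambda)=J_0(K)+\lambda^\top g(K),\qquad D(\lambda)=\min_{K\in\cS}\cL(K,\lambda).
$$
For any family $X_0,\dots,X_N$ we abbreviate $X_\lambda=X_0+\sum_{i\geq1}\lambda_iX_i$. Up to a constant, $\cL(\cdot,\lambda)$ is the LQR cost with weights $Q_\lambda,R_\lambda>0$, so it has a unique minimizer $K_\lambda^*$. The dual gap, the primal error and their sum are the nonnegative functions
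$$
\Delta(\lambda)=J^*-D(\lambda),\qquad e(K,\lambda)=\cL(K,\lambda)-D(\lambda),\qquad V(K,\lambda)=\Delta(\lambda)+e(K,\lambda).
$$

Starting from $K^0\in\cS$ and $\lambda^0\geq0$, the method iterates
\begin{equation}\label{alg}
\lambda^{k+1}=[\lambda^k+\eta\,g(K^k)]_+,\qquad K^{k+1}=\mathcal{T}(K^k,\lambda^{k+1}).
\end{equation}
The primal update $\mathcal{T}(K,\lambda)$ is one of the following:
\begin{itemize}
\item[(P1)] one PG step, $K-\zeta\nabla_K\cL(K,\lambda)$;
\item[(P2)] $\lceil1+\|\lambda\|\rceil$ PG steps from $K$, each with stepsize $\zeta/\lceil1+\|\lambda\|\rceil$;
\item[(P3)] one Gauss--Newton PG step, $K-H_\lambda(K)^{-1}E_\lambda(K)$ \cite{fazel,hewer};
\item[(P4)] the exact minimizer $K_\lambda^*$.
\end{itemize}
Update (P4) is the idealized method of~\cite{zy}, and (P1) cuts its inner loop to one step. Updates (P2) and (P3) remain usable when the multiplier is unbounded.

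\subsection{Strong duality without Slater's condition}
It is well known that LQR costs are convex quadratics in the closed-loop response; see, e.g.,~\cite{sls}. Let $z(K)$ be the sequence $z_t=[I_n,\,-K^\top]^\top A_K^t$, $t\geq0$, and let $z^*_\lambda=z(K_\lambda^*)$. With $M_i=\operatorname{diag}(Q_i,R_i)$, define
$$
(z,z')_i=\sum_{t\geq0}\Tr(z_t^\top M_iz'_t),\qquad|z|_i^2=(z,z)_i,
$$
and define $(\cdot,\cdot)_\lambda$ and $|\cdot|_\lambda$ in the same way from $M_\lambda$. Then $J_i(K)=|z(K)|_i^2$ and $|\cdot|_0\leq|\cdot|_\lambda$. Fix $\beta>0$ with $\beta^2\geq\sum_{i\geq1}\|M_0^{-1/2}M_iM_0^{-1/2}\|^2$. The next lemma is proved in Appendix~\ref{app:resp}.

\begin{lemma}\label{lem:resp}
Let $K,K'\in\cS$, $z=z(K)$, $z'=z(K')$ and $\lambda,\nu\geq0$.

(a) $e(K,\lambda)=|z-z_\lambda^*|_\lambda^2$.

(b) $\|g(K)-g(K')\|\leq\beta|z+z'|_0|z-z'|_0$ and $\smin(R_0)\|K-K'\|_F^2\leq|z-z'|_0^2$.

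(c) $D(\nu)=D(\lambda)+g(K_\lambda^*)^\top(\nu-\lambda)-|z_\lambda^*-z_\nu^*|_\nu^2$ and $|z_\lambda^*-z_\nu^*|_\nu\leq\beta|z_\lambda^*|_0\|\nu-\lambda\|$.
\end{lemma}

In particular, the concave function $D$ has gradient $\nabla D(\lambda)=g(K_\lambda^*)$, and both $\nabla D$ and $K^*_\lambda$ are Lipschitz on bounded sets, as found in~\cite{zy}. Part (a) and the triangle inequality also give
\begin{gather}
\Delta(\lambda)=-\lambda^\top g(K^*)+|z(K^*)-z_\lambda^*|_\lambda^2,\label{gap}\\
\smin(R_0)\|K-K^*\|_F^2\leq|z(K)-z(K^*)|_0^2\leq2V(K,\lambda).\label{KV}
\end{gather}
Both terms on the right of \eqref{gap} are nonnegative.

From now on, $E_i$ and $H_i$ without an argument are evaluated at $K^*$. In the coordinate $W=W(K)=(K-K^*)\Sigma_K$, identity \eqref{diff} reads
\begin{equation}\label{model}
J_i(K)-J_i(K^*)=2\langle E_i,W\rangle+q_i(K),
\end{equation}
where $q_i(K)=\langle H_i(K-K^*),W\rangle=\Tr(W^\top H_iW\Sigma_K^{-1})$. Thus
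\begin{equation}\label{qbound}
\langle H_iW,W\rangle/\|\Sigma_K\|\leq q_i(K)\leq\langle H_iW,W\rangle.
\end{equation}
The derivative of $W(\cdot)$ at $K^*$ is right multiplication by $\Sigma_{K^*}$. By the inverse function theorem, every sufficiently small matrix is the coordinate of a stabilizing gain, which tends to $K^*$ as the matrix tends to zero.

Let $\cA=\{i\geq1\mid g_i(K^*)=0\}$, and let $\mathbb{R}_+^{\cA}$ consist of the vectors in $\mathbb{R}_+^N$ that vanish outside $\cA$. Set $\cI_0=\emptyset$ and $\Gamma_0=I_m$. For $j\geq1$, let
$$
\cI_j=\Big\{i\ \Big|\ y_i>0\text{ for some }y\in\mathbb{R}_+^{\cA}\text{ with }\Gamma_{j-1}\textstyle\sum_{l\in\cA}y_lE_l=0\Big\},
$$
and let $\Gamma_j$ be the orthogonal projector of $\mathbb{R}^m$ onto $\bigcap_{i\in\cI_j}\ker H_i$. If $H_iu=0$, then $P_i(K^*)Bu=0$ and hence $u^\top E_i=0$. Therefore
\begin{equation}\label{kill}
\Gamma_jH_i=0,\qquad\Gamma_jE_i=0\qquad(i\in\cI_j).
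\end{equation}
It follows that $\cI_j\subseteq\cI_{j+1}$, so the ranges of the $\Gamma_j$ are nested and decreasing. Define
$$
\Lambda_j=\{\lambda\in\mathbb{R}_+^{\cA}\mid\Gamma_jE_\lambda=0\},\qquad d=\min\{j\geq0\mid\Lambda_j\neq\emptyset\},\qquad\gamma=\frac1{2^{d+1}-1}.
$$
We call $d$ the \emph{degeneracy degree}. Each round removes input directions in which the constraints leave no freedom, and $d$ counts the rounds needed before a multiplier exists.

\begin{lemma}\label{lem:degree}
(a) $d\leq\min\{m,N\}$, and Slater's condition implies $d=0$.

(b) On each sublevel set of $J_0$ there is a constant $C$ such that
$$
\|(I_m-\Gamma_d)W(K)\|_F\leq Cv(K)^{2^{-d}},\qquad J^*-J_0(K)\leq Cv(K)^{2^{-d}}.
$$
The second inequality holds with one constant on all of $\cS$.
\end{lemma}
\begin{proof}
(a) Suppose that $\Lambda_{j-1}=\emptyset$. For $i\in\{0\}\cup(\cA\setminus\cI_j)$, the matrix $-\Gamma_{j-1}E_i$ lies outside the cone generated by $\{\Gamma_{j-1}E_l\}_{l\in\cA}$. Apply Farkas' lemma to each such $i$ and add the separating directions. This yields $W_j=\Gamma_{j-1}W_j$ with
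\begin{equation}\label{farkas}
\langle E_i,W_j\rangle\leq0\quad(i\in\cA),\qquad\langle E_i,W_j\rangle<0\quad(i\in\{0\}\cup(\cA\setminus\cI_j)).
\end{equation}
Assume that $\Gamma_j=\Gamma_{j-1}$, and take the gain with coordinate $\tau W_j$ for small $\tau>0$. By \eqref{model}--\eqref{farkas}, the constraints in $\cI_j$ keep their values, while $J_0$ and the other active constraints strictly decrease. The inactive constraints remain satisfied. This contradicts the optimality of $K^*$.

Hence $\Lambda_{j-1}=\emptyset$ forces $\operatorname{rank}\Gamma_j<\operatorname{rank}\Gamma_{j-1}$ and $\cI_j\neq\cI_{j-1}$, which gives $d\leq\min\{m,N\}$. If $y\in\mathbb{R}_+^{\cA}$ and $\sum_iy_iE_i=0$, then $y^\top g\geq0$ on $\cS$ by \eqref{model}. Under Slater's condition this implies $y=0$. Then $\Gamma_1=\Gamma_0$, and so $\Lambda_0\neq\emptyset$.

(b) Both $v=v(K)$ and $\|\Sigma_K\|$ are bounded on the sublevel set. We prove $\|(I_m-\Gamma_j)W\|_F\leq Cv^{2^{-j}}$ by induction, the case $j=0$ being trivial. By adding vectors from the definition of $\cI_j$, choose $y\geq0$ with support $\cI_j$ and $\Gamma_{j-1}\sum_iy_iE_i=0$. The kernel of $\sum_iy_iH_i$ is the range of $\Gamma_j$, so
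\begin{align*}
a\|(I_m-\Gamma_j)W\|_F^2\leq\sum_iy_iq_i(K)&=y^\top g(K)-2\Big\langle\sum_iy_iE_i,(I_m-\Gamma_{j-1})W\Big\rangle\\
&\leq Cv^{2^{1-j}}.
\end{align*}
This completes the induction. For a fixed $\nu\in\Lambda_d$, \eqref{model} now gives
$$
J^*-J_0(K)\leq\nu^\top g(K)-2\langle E_\nu,(I_m-\Gamma_d)W\rangle\leq Cv^{2^{-d}}.
$$
Outside the sublevel set $\{J_0\leq J^*\}$ the left side is negative.
\end{proof}

\begin{theorem}[\textbf{Strong duality}]\label{thm:dual}
We have $\sup_{\lambda\geq0}D(\lambda)=J^*$, and $K^*$ is unique. The set of maximizers of $D$ is $\Lambda_0$, so the supremum is attained if and only if $d=0$. Moreover, there is a constant $C$ such that
\begin{equation}\label{reg}
\min_{\nu\geq0}\Big\{\Delta(\nu)+\frac{\|\nu\|^2}{2T}\Big\}\leq CT^{-\gamma}\qquad\text{for all }T>0.
\end{equation}
\end{theorem}
\begin{proof}
The minimum in \eqref{reg} is attained, and its optimality condition is $\nu=T[g(K_\nu^*)]_+$. Put $v=v(K_\nu^*)$ and $\theta=2^{-d}$. By Lemma~\ref{lem:degree}(b), the minimum equals
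$$
J^*-J_0(K_\nu^*)-Tv^2/2\leq Cv^\theta-Tv^2/2.
$$
It is nonnegative, so $v^{2-\theta}\leq2C/T$. Since $\theta/(2-\theta)=\gamma$, we obtain \eqref{reg}, and hence $\inf\Delta=0$.

Identity \eqref{gap} holds for every minimizer of \eqref{prob}. Along a sequence with $\Delta(\lambda)\to0$, the gains $K^*_\lambda$ therefore converge to each minimizer, which proves uniqueness. Also by \eqref{gap}, $\Delta(\lambda)=0$ exactly when $\lambda\in\mathbb{R}_+^{\cA}$ and $K^*$ minimizes $\cL(\cdot,\lambda)$. By \eqref{model}, the latter means $E_\lambda=0$.
\end{proof}

The absence of a duality gap is to be expected from convexity in the response. What we need below is the exponent in \eqref{reg}.

\section{Convergence of the PG primal-dual method for the cost-constrained LQR}
We first bound the dual gap from below, and then derive the rates of \eqref{alg}.

\subsection{Properties of the dual function}
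The following two lemmas are proved in Appendix~\ref{app:dual}.

\begin{lemma}[\textbf{Quadratic growth}]\label{lem:growth}
On each set of multipliers where $\Delta$ is bounded, there is a constant $C$ such that
\begin{equation}\label{stat}
\|E_\lambda+H_\lambda(K_\lambda^*-K^*)\|_F\leq C\Delta(\lambda).
\end{equation}
If $d=0$, then on each bounded subset of $\mathbb{R}_+^N$ there is $\sigma>0$ such that $\Delta(\lambda)\geq\sigma\dist(\lambda,\Lambda_0)^2$.
\end{lemma}

\begin{lemma}[\textbf{Slow decay}]\label{lem:slow}
If $d\geq1$, there are $a,C,\bar\tau>0$ such that, for all $\lambda\geq0$ and $0<\tau\leq\bar\tau$,
\begin{equation}\label{slow}
\Delta(\lambda)+C\tau^{2^d}\|\lambda\|\geq a\Big(\tau+\tau\sum_{i\notin\cI_d}\lambda_i+\tau^2\sum_{i\notin\cI_{d-1}}\lambda_i\Big).
\end{equation}
\end{lemma}

Lemma~\ref{lem:growth} holds although $D$ need not be strictly concave. Lemma~\ref{lem:slow} shows that a small dual gap requires a large multiplier, and it also limits which entries can be large.

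\subsection{Convergence of the PG primal-dual method}\label{sec:conv}
Write $V_k=V(K^k,\lambda^k)$ and choose $r\geq\sqrt{J^*}+\sqrt{3V_0}$. By \eqref{KV} and $V(K_\lambda^*,\lambda)\leq V(K,\lambda)$,
\begin{equation}\label{region}
V(K,\lambda)\leq\tfrac32V_0\quad\Longrightarrow\quad J_0(K)\leq r^2\ \text{ and }\ J_0(K_\lambda^*)\leq r^2.
\end{equation}
This holds however large $\lambda$ is. Let $\chi=2\smin(Q_0)\smin(R_0)/r^2$. By compactness, there is $\ell\geq\chi$ such that the Hessian of $\cL(\cdot,\lambda)$ has operator norm at most $\ell(1+\|\lambda\|)$ on $\{J_0\leq r^2\}$ for all $\lambda\geq0$. When $d=0$, fix $\lambda^*\in\Lambda_0$ and
$$
\omega\geq\|\lambda^*\|+\|\lambda^0-\lambda^*\|+1/\beta,
$$
and let $\sigma$ be the constant of Lemma~\ref{lem:growth} for $\{\lambda\geq0\mid\|\lambda\|\leq\omega\}$. The primal stepsize $\zeta>0$ and the constant $\alpha\in(0,1]$ are specified by
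\begin{equation}\label{table}
\begin{array}{c|cccc}
\text{update}&\text{(P1), for }d=0&\text{(P2)}&\text{(P3)}&\text{(P4)}\\\hline
\text{stepsize}&\zeta\leq1/(\ell(1+\omega))&\zeta\leq1/\ell&-&-\\
\alpha&\chi\zeta&\chi\zeta/2&\smin(Q_0)/r^2&1
\end{array}
\end{equation}
The next lemma is the gradient dominance argument of~\cite{fazel}, made uniform in the multiplier.

\begin{lemma}\label{lem:primal}
Let $V(K,\lambda)\leq\frac32V_0$, and for (P1) let also $\|\lambda\|\leq\omega$. Under \eqref{table}, the gain $K^+=\mathcal{T}(K,\lambda)$ is stabilizing and $e(K^+,\lambda)\leq(1-\alpha)e(K,\lambda)$.
\end{lemma}

\begin{theorem}[\textbf{Global convergence with exact rates}]\label{thm:main}
Run \eqref{alg} from any $K^0\in\cS$ and $\lambda^0\geq0$, with a primal update from \eqref{table} and
$$
0<\eta\leq\frac{\alpha^2}{20\beta^2r^2}.
$$
Then every $K^k$ is stabilizing, $V_k$ is non-increasing, and $v(K^k)^2\leq24V_{\lfloor k/2\rfloor}/(\eta k)$ for $k\geq1$.

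(a) Let $d=0$, as is the case under Slater's condition, and put $\kappa=10/\alpha+2/(\eta\sigma)$. For $k\geq1$,
$$
\frac{\smin(R_0)}2\|K^k-K^*\|_F^2\leq V_k\leq\min\left\{\Big(\frac{\kappa}{1+\kappa}\Big)^kV_0,\ \frac1k\Big(\frac{5V_0}\alpha+\frac{\|\lambda^0-\lambda^*\|^2}{2\eta}\Big)\right\}.
$$
Moreover, $|J_0(K^k)-J^*|$ and $v(K^k)$ decay geometrically, and $\lambda^k$ converges geometrically to an optimal multiplier.

(b) Let $d\geq1$ and $\gamma=1/(2^{d+1}-1)$. As $k\to\infty$,
\begin{gather*}
J^*-D(\lambda^k)=\Theta(k^{-\gamma}),\qquad\|K^k-K^*\|_F=\Theta(k^{-\gamma}),\qquad\|\lambda^k\|=\Theta(k^{(1-\gamma)/2}),\\
|J_0(K^k)-J^*|=\cO(k^{-\gamma}),\qquad v(K^k)=\cO(k^{-(1+\gamma)/2}).
\end{gather*}
\end{theorem}

The proofs are in Appendix~\ref{app:conv}. We add three remarks. First, the stepsizes do not involve $\sigma$, and those of (P2)--(P4) do not require knowing $d$. If $\lambda^0=0$, any feasible $\widetilde K$ gives $J^*\leq J_0(\widetilde K)$ and $V_0\leq J_0(\widetilde K)+J_0(K^0)$, and hence a valid $r$. A Slater point also gives $\|\lambda^*\|\leq J_0(\widetilde K)/\min_i|g_i(\widetilde K)|$, and hence a valid $\omega$. Second, $\sigma$ depends on the instance and may be small. The $\cO(1/k)$ bound in (a) is free of $\sigma$ and already improves on $\cO(1/\sqrt k)$. Third, convergence is linear if and only if an optimal multiplier exists, and otherwise it is never faster than $k^{-1/3}$. With one input or one constraint, these two rates are the only possibilities.

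For a direct comparison with \cite[Theorem 2]{zy}, consider the inexact iteration studied there:
\begin{equation}\label{inexact}
\|K^k-K^*_{\lambda^k}\|\leq\epsilon,\qquad\lambda^{k+1}=\Pi_\Omega\big(\lambda^k+\eta\,g(K^k)\big),\qquad\lambda^0\in\Omega.
\end{equation}
Here $\Pi_\Omega$ is the projection onto a compact convex set $\Omega\subset\mathbb{R}_+^N$. We require $\Omega\supseteq\Lambda_0$, which holds for the usual choice based on the Slater bound above. Let $\mu>0$ be a Lipschitz constant of $\nabla D$ on $\Omega$.

\begin{theorem}[\textbf{Persistent primal error}]\label{thm:inexact}
Assume Slater's condition and $0<\eta<2/\mu$. There are $\epsilon_0,C>0$ and $\varrho\in(0,1)$ such that, for $\epsilon\leq\epsilon_0$, every sequence satisfying \eqref{inexact} obeys
$$
\Delta(\lambda^k)\leq\varrho^k\Delta(\lambda^0)+C\epsilon^2,\qquad\|K^k-K^*\|_F\leq C(\varrho^{k/2}+\epsilon).
$$
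In particular, the regret $\frac1k\sum_{j=1}^k\Delta(\lambda^j)$ is $\cO(1/k+\epsilon^2)$.
\end{theorem}

\section{Examples}
The two examples of this section are solved in closed form.

\subsection{Every degree occurs}
We build an LQR analogue of the chained quadratic inequalities used in the theory of error bounds~\cite{wang,sturm}. Let $n=m=N=p$, $A=\frac12I_p$ and $B=Q_0=R_0=I_p$. Let $F_i$ be the matrix whose only nonzero entry is a one at position $(i,i)$. Take
$$
(Q_1,R_1,c_1)=(0,F_1,0),\qquad(Q_i,R_i,c_i)=(F_{i-1},F_i,\tfrac43),\quad2\leq i\leq p.
$$
The first constraint forces the first row of $K$ to vanish. The first state then uses the whole budget $c_2$, so the second row vanishes, and so on. Thus $K^*=0$, all constraints are active, and
$$
E_0=-\tfrac23I_p,\quad E_1=0,\quad H_1=F_1,\quad E_i=-\tfrac23F_{i-1},\quad H_i=F_i+\tfrac43F_{i-1}\quad(i\geq2).
$$
By induction, $\cI_j=\{1,\dots,j\}$ and $\Gamma_j=\sum_{i>j}F_i$ for $j\leq p$. The $(p,p)$ entry of $\Gamma_jE_\lambda$ is $-2/3$ whenever $j<p$, so $d=p$. The bound $d\leq\min\{m,N\}$ is therefore attained, and every rate in Theorem~\ref{thm:main}(b) occurs.

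\subsection{The bias $\epsilon^2$ cannot be improved}
Take the case $p=1$ above, but let $c_1=J_1(K^*_{\lambda})>0$ with $\lambda=1$. Then $K=0$ is a Slater point and $1\in\Lambda_0$. Since $K^*$ does not minimize $J_1$, \eqref{model} gives $E_1\neq0$, so $\Lambda_0=\{1\}$. Let $\Omega=[0,2]$ and $\lambda^0=1+a\epsilon$. As $K_\lambda^*$ is Lipschitz, $\|K^*-K^*_{\lambda^0}\|\leq\epsilon$ for a small fixed $a>0$. Since $g(K^*)=0$, the constant sequence $(K^*,\lambda^0)$ satisfies \eqref{inexact}. By Lemma~\ref{lem:growth}, its dual gap is at least $\sigma a^2\epsilon^2$ for all $k$.

\section{Conclusion}
The rate of the PG primal-dual method on a feasible cost-constrained LQR is governed by one integer $d$. It is linear for $d=0$, even with a single PG step per iteration, and exactly $k^{-1/(2^{d+1}-1)}$ otherwise. Under Slater's condition, an inner error $\epsilon$ leaves a dual gap of order $\epsilon^2$ in the worst case.

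Our lower bounds concern the iteration \eqref{alg} with the stated constant dual stepsizes, and other algorithms can be faster on degenerate instances. For $d\geq1$, we have not analyzed a single plain PG step per iteration. This case, and gradients estimated from samples, remain to be studied.

\appendices
\section{Proof of Lemma \ref{lem:resp}}\label{app:resp}
The Cauchy--Schwarz inequality and the choice of $\beta$ give
\begin{equation}\label{beta}
\big\|[(h,h')_1,\dots,(h,h')_N]\big\|\leq\beta|h|_0|h'|_0
\end{equation}
for all square-summable $h,h'$.

(a) Column by column, an affine combination of $z$ and $z^*_\lambda$ is a square-summable trajectory of \eqref{sys} with the same initial state. The feedback $K_\lambda^*$ is optimal among all input sequences, so $z_\lambda^*$ minimizes $|\cdot|_\lambda^2$ on this line. Hence $(z_\lambda^*,z-z_\lambda^*)_\lambda=0$, which gives (a).

(b) Apply \eqref{beta} to $g_i(K)-g_i(K')=(z+z',z-z')_i$. For the second bound, keep only the term $t=0$ of $|z-z'|_0^2$.

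(c) The identity is (a) applied to $e(K_\lambda^*,\nu)$. For $h=z_\lambda^*-z_\nu^*$, we have $(z_\lambda^*,h)_\lambda=(z_\nu^*,h)_\nu=0$. Therefore
$$
|h|_\nu^2=(z_\lambda^*,h)_\nu=\sum_i(\nu_i-\lambda_i)(z_\lambda^*,h)_i\leq\beta\|\nu-\lambda\|\,|z_\lambda^*|_0|h|_\nu.
$$

\section{Proofs of Lemmas \ref{lem:growth} and \ref{lem:slow}}\label{app:dual}
We use Hoffman's bound~\cite{hoffman} in the following form. If $\Lambda=\{\nu\geq0\mid F\nu=f\}$ is nonempty, then there is $C$ with $\dist(\lambda,\Lambda)\leq C\|F\lambda-f\|$ for all $\lambda\geq0$. In particular,
\begin{equation}\label{hoff}
\dist(\lambda,\Lambda_d)\leq C\Big(\|\Gamma_dE_\lambda\|_F+\sum_{i\notin\cA}\lambda_i\Big),\qquad\lambda\geq0.
\end{equation}

\subsection{Proof of Lemma \ref{lem:growth}}
Let $X=P_\lambda(K^*)-P_\lambda(K_\lambda^*)$. By optimality of $K_\lambda^*$ we have $X\geq0$, so $\|X\|_F\leq\Tr X=e(K^*,\lambda)\leq\Delta(\lambda)$. Expanding $E_\lambda(K_\lambda^*)=0$ gives
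$$
E_\lambda+H_\lambda(K_\lambda^*-K^*)=-B^\top X(A-BK_\lambda^*).
$$
By \eqref{gap} and Lemma~\ref{lem:resp}(b), $\smin(R_0)\|K_\lambda^*-K^*\|_F^2\leq\Delta(\lambda)$. So $K_\lambda^*$ is bounded where $\Delta$ is, and \eqref{stat} follows.

On a bounded set of multipliers, both $H_\lambda$ and $\Delta$ are bounded. Then \eqref{stat} gives $\|E_\lambda\|_F\leq C\sqrt{\Delta(\lambda)}$, and \eqref{gap} gives $\sum_{i\notin\cA}\lambda_i\leq C\Delta(\lambda)$. For $d=0$, \eqref{hoff} yields $\dist(\lambda,\Lambda_0)\leq C\sqrt{\Delta(\lambda)}$.

\subsection{Proof of Lemma \ref{lem:slow}}
The directions $W_1,\dots,W_d$ in \eqref{farkas} exist because $\Lambda_0,\dots,\Lambda_{d-1}$ are empty. For small $\tau>0$, let $K(\tau)$ be the gain near $K^*$ with coordinate
$$
W=\sum_{j=1}^db_j\tau^{2^{d-j}}W_j,
$$
where $b_d=1$ and $b_{d-1},\dots,b_1>0$ are chosen below.

For $i\in\{0\}\cup(\cA\setminus\cI_d)$, the linear term in \eqref{model} is at most $2\tau\langle E_i,W_d\rangle<0$, while $q_i=\cO(\tau^2)$. The inactive constraints stay bounded away from zero. So, for small $\tau$,
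\begin{equation}\label{curve}
J_0(K(\tau))\leq J^*-a\tau,\qquad g_i(K(\tau))\leq-a(\tau+\tau^2)\quad(i\notin\cI_d).
\end{equation}

Now let $i\in\cI_j\setminus\cI_{j-1}$ with $1\leq j\leq d$. By \eqref{kill}, $H_iW_l=0$ for $l>j$. Hence \eqref{qbound} gives, as $\tau\to0$,
$$
q_i(K(\tau))\leq\big(b_j^2\langle H_iW_j,W_j\rangle+o(1)\big)\tau^{2^{d-j+1}}.
$$
All the terms $\langle E_i,W_l\rangle$ are nonpositive. For $j=1$ this gives $g_i(K(\tau))\leq C\tau^{2^d}$. For $j\geq2$ it gives
$$
g_i(K(\tau))\leq\big(2b_{j-1}\langle E_i,W_{j-1}\rangle+b_j^2\langle H_iW_j,W_j\rangle+o(1)\big)\tau^{2^{d-j+1}},
$$
where $\langle E_i,W_{j-1}\rangle<0$. Choose $b_{d-1},\dots,b_1$ large enough, in this order. Then $g_i(K(\tau))\leq-a\tau^{2^{d-j+1}}$ for all $j\geq2$ and small $\tau$.

Substituting these bounds and \eqref{curve} into $\Delta(\lambda)\geq J^*-\cL(K(\tau),\lambda)$ proves \eqref{slow} for $d\geq2$. For $d=1$ it proves \eqref{slow} without the last sum. That sum can then be added by enlarging $C$, since $\tau^{2^d}=\tau^2$.

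\section{Proofs in Section \ref{sec:conv}}\label{app:conv}
\subsection{Proof of Lemma \ref{lem:primal}}
Write $E=E_\lambda(K)$ and $H=H_\lambda(K)$. Complete the square in \eqref{diff} with $K'=K_\lambda^*$ and use \eqref{region}. This gives
\begin{equation}\label{pl}
e(K,\lambda)\leq\frac{r^2}{\smin(Q_0)}\Tr(E^\top H^{-1}E)\leq\frac1{2\chi}\|\nabla_K\cL(K,\lambda)\|_F^2.
\end{equation}
The case (P4) is trivial. For (P3), the gain $K^+$ minimizes $K'^\top R_\lambda K'+A_{K'}^\top P_\lambda(K)A_{K'}$ over $K'$ in the semidefinite order. Thus $P_\lambda(K)\geq Q_\lambda+A_{K^+}^\top P_\lambda(K)A_{K^+}$, and $K^+\in\cS$. By \eqref{diff}, the Lagrangian decreases by $\Tr(E^\top H^{-1}E\,\Sigma_{K^+})\geq\Tr(E^\top H^{-1}E)$, and \eqref{pl} applies.

For a PG step with nonzero gradient, let $\mathcal{G}=\{K'\in\cS\mid\cL(K',\lambda)\leq\cL(K,\lambda)\}$. By \eqref{region}, $\mathcal{G}$ is a compact subset of $\{J_0\leq r^2\}$. Let $\bar\zeta>0$ be the largest stepsize for which the whole gradient segment lies in $\mathcal{G}$. At its endpoint the Lagrangian equals $\cL(K,\lambda)$, so Taylor's formula gives $\bar\zeta\geq2/(\ell(1+\|\lambda\|))$. A step of size $\zeta'\leq1/(\ell(1+\|\lambda\|))$ therefore stays in $\mathcal{G}$. It decreases the Lagrangian by at least
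$$
\tfrac12\zeta'\|\nabla_K\cL(K,\lambda)\|_F^2\geq\chi\zeta'e(K,\lambda).
$$
This proves the case (P1). For (P2), repeat the step $M=\lceil1+\|\lambda\|\rceil$ times and use $(1-\chi\zeta/M)^M\leq\exp(-\chi\zeta)\leq1-\chi\zeta/2$, which holds as $\chi\zeta\leq1$.

\subsection{Proof of Theorem \ref{thm:main}}
Put $b=\beta r$, so that $\eta b^2\leq\alpha^2/20$. We abbreviate
\begin{gather*}
g^k=g(K^k),\quad s^k=\lambda^{k+1}-\lambda^k,\quad\Delta_k=\Delta(\lambda^k),\quad e_k=e(K^k,\lambda^k),\quad\tilde e_k=e(K^k,\lambda^{k+1}),\\
\delta_k=|z^*_{\lambda^k}-z^*_{\lambda^{k+1}}|_{\lambda^{k+1}},\qquad G_k=\frac{\|s^k\|^2}{2\eta}+\frac\alpha2e_k,\qquad w^{k+1}=g^k-\frac{s^k}\eta.
\end{gather*}
The projection in \eqref{alg} gives
\begin{equation}\label{normal}
w^{k+1}\leq0,\qquad w_i^{k+1}\lambda_i^{k+1}=0\quad(i=1,\dots,N).
\end{equation}
Hence $(g^k)^\top(\nu-\lambda^{k+1})\leq(s^k)^\top(\nu-\lambda^{k+1})/\eta$ for all $\nu\geq0$. Taking $\nu=\lambda^k$ gives $(g^k)^\top s^k\geq\|s^k\|^2/\eta$. Since
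$$
D(\nu)\leq\cL(K^k,\nu)=D(\lambda^{k+1})+\tilde e_k+(g^k)^\top(\nu-\lambda^{k+1}),
$$
we also have, for all $\nu\geq0$,
\begin{equation}\label{three}
\begin{aligned}
\Delta_{k+1}-\Delta(\nu)-\tilde e_k&\leq\frac1\eta(s^k)^\top(\nu-\lambda^{k+1})\\
&=\frac1{2\eta}\big(\|\nu-\lambda^k\|^2-\|\nu-\lambda^{k+1}\|^2-\|s^k\|^2\big).
\end{aligned}
\end{equation}

\emph{Step 1: descent.} We prove by induction on $k$ that
\begin{equation}\label{descent}
K^{k+1}\in\cS,\qquad e_{k+1}\leq(1-\alpha)\tilde e_k,\qquad V_{k+1}\leq V_k-G_k.
\end{equation}
Assume this for all smaller indices, so that $V_k\leq V_0$. As $\cL$ is affine in the multiplier,
\begin{equation}\label{affine}
\Delta_{k+1}-\Delta_k=\tilde e_k-e_k-(g^k)^\top s^k.
\end{equation}
Together with Lemma~\ref{lem:resp} and \eqref{region}, this yields
$$
\tilde e_k-e_k=(g^k-\nabla D(\lambda^k))^\top s^k+\delta_k^2\leq2b\sqrt{e_k}\|s^k\|+b^2\|s^k\|^2.
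$$
By Young's inequality,
\begin{equation}\label{track}
2(\tilde e_k-e_k)\leq\frac\alpha2e_k+\frac{10b^2}\alpha\|s^k\|^2\leq G_k,\qquad\text{and so}\qquad\tilde e_k\leq\frac5{2\alpha}G_k.
\end{equation}
From \eqref{affine} and \eqref{track},
\begin{equation}\label{half}
V(K^k,\lambda^{k+1})=V_k-(g^k)^\top s^k+2(\tilde e_k-e_k)\leq V_k+\frac\alpha2e_k\leq\frac32V_0.
\end{equation}

If $d=0$, we also bound the multiplier. For $j\leq k$, \eqref{track} gives $2\eta\tilde e_j\leq\frac52\eta e_j+\|s^j\|^2$. The induction hypothesis gives $\sum_{j\leq k}e_j\leq\frac2\alpha(V_0-V_k)+V_k\leq2V_0/\alpha$. Summing \eqref{three} with $\nu=\lambda^*$ and using $3V_0\leq r^2$, we obtain
$$
\|\lambda^{k+1}-\lambda^*\|^2\leq\|\lambda^0-\lambda^*\|^2+5\eta V_0/\alpha\leq\|\lambda^0-\lambda^*\|^2+1/\beta^2.
$$
Thus $\|\lambda^{k+1}\|\leq\omega$.

Lemma~\ref{lem:primal} now applies in every case and gives the first two claims in \eqref{descent}. The third follows from \eqref{affine} and \eqref{track}:
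\begin{align*}
V_{k+1}&\leq V_k-(g^k)^\top s^k+(2-\alpha)(\tilde e_k-e_k)-\alpha e_k\\
&\leq V_k-\|s^k\|^2/\eta+G_k-\alpha e_k=V_k-G_k.
\end{align*}

\emph{Step 2: bounds on $V_k$ and proof of (a).} By \eqref{three}, \eqref{track} and $e_{k+1}\leq\tilde e_k$,
\begin{equation}\label{onestep}
V_{k+1}\leq\Delta(\nu)+\frac5\alpha G_k+\frac1\eta(s^k)^\top(\nu-\lambda^{k+1}).
\end{equation}
Sum this inequality, using the identity in \eqref{three}, the bound $\sum_kG_k\leq V_0$ and the monotonicity of $V_k$. For all $\nu\geq0$ and $k\geq1$,
\begin{equation}\label{sub}
V_k\leq\Delta(\nu)+\frac1k\Big(\frac{5V_0}\alpha+\frac{\|\nu-\lambda^0\|^2}{2\eta}\Big).
\end{equation}

Let $d=0$. The choice $\nu=\lambda^*$ gives the $\cO(1/k)$ bound. Next, take in \eqref{onestep} the point $\nu\in\Lambda_0$ nearest to $\lambda^{k+1}$. By Lemma~\ref{lem:growth}, the last term is at most
$$
\frac{\|s^k\|}\eta\sqrt{\frac{V_{k+1}}\sigma}\leq\frac{G_k}{\eta\sigma}+\frac{V_{k+1}}2.
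$$
Hence $V_{k+1}\leq\kappa G_k\leq\kappa(V_k-V_{k+1})$, which is the linear rate. The claims on $K^k$, $J_0$ and $v$ follow from \eqref{KV} and the smoothness of the costs near $K^*$. Since $\|s^k\|^2\leq2\eta V_k$, the multipliers converge geometrically, and their limit has zero dual gap.

\emph{Step 3: a monotone residual.} Let $d$ be arbitrary. For $k\geq1$, define
$$
p^k=\nabla D(\lambda^k)-w^k,\qquad U_k=\eta\|p^k\|^2+\frac{2\alpha}5e_k.
$$
We claim that $U_{k+1}\leq U_k$. Write $p^{k+1}=s^k/\eta+\xi^k$ with $\xi^k=\nabla D(\lambda^{k+1})-g^k$. By Lemma~\ref{lem:resp}, \eqref{region} and \eqref{half},
$$
\eta\|\xi^k\|^2\leq4\eta b^2\tilde e_k\leq\alpha^2\tilde e_k/5.
$$
Applying Lemma~\ref{lem:resp}(c) in both directions gives $(s^k)^\top(\nabla D(\lambda^{k+1})-\nabla D(\lambda^k))\leq-\delta_k^2$. Also, \eqref{normal} gives $(s^k)^\top(w^{k+1}-w^k)\geq0$. Therefore
\begin{equation}\label{pmono}
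\begin{aligned}
\eta\|p^{k+1}\|^2-\eta\|p^k\|^2&=2(s^k+\eta\xi^k)^\top(p^{k+1}-p^k)-\eta\|p^{k+1}-p^k\|^2\\
&\leq-2\delta_k^2+\alpha^2\tilde e_k/5.
\end{aligned}
\end{equation}
Next, $\|s^k\|^2\leq2\eta V_0\leq2\eta r^2/3$ implies $\beta\|s^k\|\leq\alpha/5$. By \eqref{beta}, it follows that $|\cdot|_{\lambda^{k+1}}^2\leq(1+\alpha/5)|\cdot|^2_{\lambda^k}$. The triangle and Young inequalities then give
$$
\tilde e_k\leq\Big(1+\frac\alpha4\Big)\Big(1+\frac\alpha5\Big)e_k+\Big(1+\frac4\alpha\Big)\delta_k^2\leq\Big(1+\frac\alpha2\Big)e_k+\frac5\alpha\delta_k^2.
$$
Multiplying by $1-\alpha/2$ and using \eqref{descent}, we get
$$
e_{k+1}-e_k\leq\frac5\alpha\delta_k^2-\frac\alpha2\tilde e_k.
$$
Adding $2\alpha/5$ times this inequality to \eqref{pmono} proves the claim.

By \eqref{track}, $U_{k+1}\leq2\|s^k\|^2/\eta+4\alpha\tilde e_k/5\leq6G_k$ for all $k\geq0$. Summing over the indices $\lfloor k/2\rfloor,\dots,k-1$ gives $U_k\leq12V_{\lfloor k/2\rfloor}/k$. Moreover, $\|g^k-w^k\|^2\leq2\|p^k\|^2+8b^2e_k\leq2U_k/\eta$. Since $w^k\leq0$, we conclude that
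\begin{equation}\label{res}
v(K^k)^2\leq\|g^k-w^k\|^2\leq\frac{24V_{\lfloor k/2\rfloor}}{\eta k},\qquad e_k\leq\frac{30V_{\lfloor k/2\rfloor}}{\alpha k}.
\end{equation}

\emph{Step 4: the dual iterates in (b).} Let $d\geq1$ and $\tau_k=k^{-\gamma}$. Then $\tau_k^{2^d}=k^{-(1+\gamma)/2}$. Combining \eqref{sub} with \eqref{reg} for $T=\eta k/2$ gives $V_k=\cO(\tau_k)$. By \eqref{res} and Lemma~\ref{lem:resp},
\begin{equation}\label{small}
v(K^k)+\|g^k-w^k\|+\|K^k-K^*_{\lambda^k}\|_F=\cO(\tau_k^{2^d}).
\end{equation}
By \eqref{normal}, $\lambda^k=[\lambda^k+\eta w^k]_+$, so $\|s^k\|\leq\eta\|g^k-w^k\|$. Summation gives
$$
\|\lambda^k\|=\cO(k^{(1-\gamma)/2}),\qquad\text{that is,}\qquad\tau_k^{2^d}\|\lambda^k\|=\cO(\tau_k).
$$
Now apply \eqref{slow} to $\lambda^k$ with $\tau=L\tau_k$, for fixed $L>0$ and large $k$. In particular,
$$
\Delta_k+CL^{2^d}\tau_k^{2^d}\|\lambda^k\|\geq aL\tau_k.
$$
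For small $L$ the second term is at most $aL\tau_k/2$, so $\Delta_k=\Theta(\tau_k)$. For large $L$ the first term is at most $aL\tau_k/2$, so $\|\lambda^k\|=\Theta(k^{(1-\gamma)/2})$. For $L=1$, the remaining terms of \eqref{slow} give
\begin{equation}\label{levels}
\sum_{i\notin\cI_d}\lambda_i^k=\cO(1),\qquad\sum_{i\notin\cI_{d-1}}\lambda_i^k=\cO(1/\tau_k).
\end{equation}
Finally, $K^k\to K^*$ by \eqref{KV}, so $g_i^k\to g_i(K^*)<0$ for $i\notin\cA$. Hence $\lambda^k\in\mathbb{R}_+^{\cA}$ for all large $k$. In the remaining steps $k$ is large, and we write $K,\lambda,\tau$ for $K^k,\lambda^k,\tau_k$.

\emph{Step 5: lower bound for the gain.} By \eqref{farkas}, $\langle E_\lambda,W_d\rangle\leq\langle E_0,W_d\rangle<0$. By \eqref{kill} and \eqref{levels}, $\|H_\lambda W_d\|_F=\cO(1/\tau)$. Pairing the matrix in \eqref{stat} with $W_d$ therefore gives
$$
|\langle E_0,W_d\rangle|\leq\frac C\tau\|K_\lambda^*-K^*\|_F+C\tau.
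$$
Thus $\|K_\lambda^*-K^*\|_F\geq a\tau$. Since $2^d\geq2$, \eqref{small} transfers this bound to $K$, with a smaller constant.

\emph{Step 6: upper bound for the gain.} Put $x=\|K-K^*\|_F$ and $W=W(K)$. Then $\|W\|_F=\cO(x)$. By Lemma~\ref{lem:degree}(b) and \eqref{small}, $\|(I_m-\Gamma_d)W\|_F=\cO(\tau)$.

Let $\hat\lambda$ be $\lambda$ with the entries in $\cI_d$ set to zero. It is bounded by \eqref{levels}. From \eqref{kill}, \eqref{stat} and \eqref{small},
$$
\big\|\Gamma_d\big(E_{\hat\lambda}+H_{\hat\lambda}(K-K^*)\big)\big\|_F=\cO(\tau).
$$
By \eqref{hoff}, there is $\nu\in\Lambda_d$ with $\|\hat\lambda-\nu\|=\cO(x+\tau)$. The matrix $Z=E_{\hat\lambda}-E_\nu+H_{\hat\lambda}(K-K^*)$ then satisfies $\|Z\|_F=\cO(x+\tau)$ and $\|\Gamma_dZ\|_F=\cO(\tau)$. Hence
$$
\langle Z,W\rangle=\langle\Gamma_dZ,W\rangle+\langle Z,(I_m-\Gamma_d)W\rangle=\cO(\tau(x+\tau)).
$$
On the other hand, $\hat\lambda,\nu\in\mathbb{R}_+^{\cA}$, so \eqref{model} gives
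$$
2\langle Z,W\rangle=(\hat\lambda-\nu)^\top g^k+q_{\hat\lambda}(K)+q_\nu(K).
$$
Each of the last two terms is at least $q_0(K)\geq\smin(R_0)x^2$. By \eqref{normal}, $(\hat\lambda-\nu)^\top w^k=-\nu^\top w^k\geq0$. Together with \eqref{small}, this shows that the first term is at least $-C\tau(x+\tau)$. Therefore $x^2\leq C\tau(x+\tau)$, and so $x=\cO(\tau)$. The bound on $|J_0(K^k)-J^*|$ follows from the smoothness of $J_0$ near $K^*$. This completes the proof of (b).

\subsection{Proof of Theorem \ref{thm:inexact}}
The set $\{K_\lambda^*\mid\lambda\in\Omega\}$ is a compact subset of $\cS$. For small $\epsilon_0$, we therefore have $K^k\in\cS$ and $\|g(K^k)-\nabla D(\lambda^k)\|\leq C\epsilon$. With $s^k$ and $\Delta_k$ as above, the projection gives
$$
g(K^k)^\top(\nu-\lambda^{k+1})\leq(s^k)^\top(\nu-\lambda^{k+1})/\eta,\qquad\nu\in\Omega.
$$
Take $\nu=\lambda^k$ and put $\vartheta=1/\eta-\mu/2>0$. The smoothness of $D$ yields
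$$
\Delta_{k+1}\leq\Delta_k-\vartheta\|s^k\|^2+C\epsilon\|s^k\|\leq\Delta_k-\frac\vartheta2\|s^k\|^2+C\epsilon^2.
$$
Next take the point $\nu\in\Lambda_0$ nearest to $\lambda^{k+1}$. Concavity and Lemma~\ref{lem:growth}, with $\sigma$ now chosen for $\Omega$, give
$$
\Delta_{k+1}\leq\nabla D(\lambda^{k+1})^\top(\nu-\lambda^{k+1})\leq\big((\mu+1/\eta)\|s^k\|+C\epsilon\big)\sqrt{\Delta_{k+1}/\sigma}.
$$
The last two displays imply $\Delta_{k+1}\leq\kappa'(\Delta_k-\Delta_{k+1})+C\epsilon^2$, where $\kappa'=4(\mu+1/\eta)^2/(\vartheta\sigma)$. Iterating proves the first bound with $\varrho=\kappa'/(1+\kappa')$. The second follows from $\smin(R_0)\|K^*_{\lambda^k}-K^*\|_F^2\leq\Delta_k$ and \eqref{inexact}.

\end{document}
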